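# Optimal Variance Reduction for Fully Non-convex Composite Optimization with Local Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study composite finite sums in which each of the $n$ summands has its own local variable and its own non-smooth regularizer. The gradients in the shared variable are $L$-Lipschitz, and the shared regularizer need only be proper and lower semi-continuous. Let $T=L\Delta/\epsilon$, where $\Delta$ is the initial gap and $\epsilon$ bounds the expected squared gradient mapping.

Our algorithm, TRAM, uses $\mathcal O(n+\sqrt n\,T)$ oracle calls if proximal subproblems in one local variable can be solved globally. This rate is optimal and needs neither weak convexity nor a smooth Moreau envelope. Listing all local variables costs $\mathcal O(n\log n)$ further calls.

When the local problems are convex, with $L$-smooth loss, and only first-order access is available, TRAM uses $\mathcal O(n\sqrt T+n^{3/4}T)$ calls. We prove a matching lower bound for all randomized algorithms in high dimension. Without local convexity, the first-order complexity is $\Theta(nT)$.

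## 1 Introduction

The problem studied in this paper is

$$\min_{x,\;Y=(y^1,\dots,y^n)}\ F(x,Y):=g(x)+\frac1n\sum_{i=1}^n\phi_i(x,y^i),\qquad \phi_i(x,y):=f_i(x,y)+g_i(y).\tag{1}$$

The variable $x$ is shared, while $y^i$ belongs to sample $i$ alone. Each $\nabla_xf_i$ is $L$-Lipschitz. The functions $g$ and $g_i$ may be non-convex and non-smooth.

Several standard models have this form.

- With $f_i=\frac\lambda2\|A_ix-y\|^2$, (1) is the relax-and-split model [5] for a sum of non-smooth non-convex losses $g_i$.
- If also $A_i=I$ and the $g_i$ are indicators, it is the problem behind averaged projections onto closed sets.
- With $f_i=\frac12\|a_i-xy\|^2$ for a matrix $x$, and bounded domains, it covers dictionary learning and non-negative matrix factorization.

Without local variables, the complexity is known. The note [1], which is our starting point, analyzes a randomized SVRG with one weakly convex regularizer and derives the bound $\mathcal O(n+n^{2/3}/\epsilon)$. Recursive estimators [6, 7, 12] reduce $n^{2/3}$ to $\sqrt n$, also for a non-convex regularizer [9]. This is optimal even for individually smooth summands [10].

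The note builds on SMART [2], which does have one variable per sample, namely a trimming weight. SMART changes these weights only during full passes, and its guarantee multiplies their residual by the probability of such a pass. We ask whether variance reduction helps when the local variables must become as stationary as $x$.

Three existing approaches leave this question open.

- Alternating methods [3, 4, 5] update every $y^i$ in every iteration, at total cost $\mathcal O(nT)$.
- One can minimize out $y^i$ and apply a smooth finite-sum method. But $\min_y\phi_i(x,y)$ is generally not differentiable, because the minimizer can jump.
- One can treat $(x,Y)$ as a single large variable, as in SPRING [11]. In the norm that averages over samples, the mean-squared smoothness constant can then be of order $\sqrt nL$, which gives $\mathcal O(nT)$ again.

We distinguish three settings. In all of them, $g$ and the dependence of $f_i$ on $x$ may be non-convex.

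1. The local problems are arbitrary, and an oracle minimizes $\phi_i(x,\cdot)+a\|\cdot-y\|^2$ globally. In the first two examples above, this is one proximal map of $g_i$.
2. Only gradients of $f_i$ and proximal maps of $g_i$ are available. Each $f_i(x,\cdot)$ is convex with $L$-Lipschitz gradient, and each $g_i$ is convex.
3. The assumptions are those of Setting 2, without either convexity requirement.

We obtain the following complexities, for $T$ above an absolute constant and unrestricted dimension.

| Setting | Alternating methods | Upper bound | Lower bound |
|---|---|---|---|
| (1) | $\mathcal O(nT)$ | $\mathcal O(n+\sqrt n\,T)$ [this work] | $\Omega(n+\sqrt n\,T)$ [10], for $n\ge n_0$ |
| (2) | $\mathcal O(nT)$ | $\mathcal O(n\sqrt T+n^{3/4}T)$ [this work] | $\Omega(n\sqrt T+n^{3/4}T)$ [this work] |
| (3) | $\mathcal O(nT)$ | $\mathcal O(nT)$ | $\Omega(nT)$ [this work] |

In the first row, $x$ is returned explicitly and any $y^i$ can be recovered with $\mathcal O(\log n)$ calls. We know of no earlier bound for Settings 1 or 2 that is linear in $T$ with a coefficient $o(n)$.

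Section 2 fixes the definitions. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 gives an online variant, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

All variables lie in finite-dimensional Euclidean spaces. For $Z=(x,Y)$ we use

$$\|Y\|^2=\frac1n\sum_i\|y^i\|^2,\qquad \|Z\|^2=\|x\|^2+\|Y\|^2,\qquad \nabla_xf(Z)=\frac1n\sum_i\nabla_xf_i(x,y^i).$$

**Assumption 1.** The following hold throughout.

- The functions $g$ and $g_i$ are proper and lower semi-continuous.
- Both $f_i$ and $\nabla_xf_i$ are continuous. For $x,x'\in\operatorname{conv}\operatorname{dom}g$ and $y,y'\in\operatorname{dom}g_i$,
$$\|\nabla_xf_i(x,y)-\nabla_xf_i(x',y')\|^2\le L^2\left(\|x-x'\|^2+\|y-y'\|^2\right).$$
- The initial point satisfies $F(Z^0)-\inf F\le\Delta<\infty$.

In Settings 2 and 3, the conditions on $f_i(x,\cdot)$ are required for $x\in\operatorname{dom}g$.

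**Definition 1.** (*Gradient Mapping*) Fix $\gamma=\frac1{48L}$. For $Z\in\operatorname{dom}F$, choose

$$\bar x\in\operatorname{prox}_{\gamma g}\big(x-\gamma\nabla_xf(Z)\big),\qquad \bar y^i\in\arg\min_u\Big\{\phi_i(x,u)+\frac1{2\gamma}\|u-y^i\|^2\Big\}.$$

Set $\mathcal G_\gamma(Z)=(Z-\bar Z)/\gamma$. A random point $\hat Z$ is *$\epsilon$-accurate* if $\mathbb E\|\mathcal G_\gamma(\hat Z)\|^2\le\epsilon$.

These minimizers exist. Indeed, Assumption 1 bounds $\phi_i(x,\cdot)$ below by a constant, and bounds $g$ below by a quadratic of curvature $-L$. Our results hold for every rule of breaking ties. Without local variables, $\mathcal G_\gamma$ is the usual gradient mapping.

**Definition 2.** (*Oracles*) A first-order call returns $(f_i,\nabla f_i)$ at one point, or one proximal point of one $g_i$. In Setting 1, a call returns $\nabla_xf_i$ at one point, or a minimizer of $\phi_i(x,\cdot)+a\|\cdot-y\|^2$ for given $(i,x,y)$ and $a>0$. Complexity is the number of these calls. Our algorithms also use $\mathcal O(T)$ proximal maps of $g$.

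**Definition 3.** (*Anchored Step*) For $0<a\le A$, the point $y^+$ is an *$(a,A)$-step from $y$ at $x$* if

$$\phi_i(x,y^+)+a\|y^+-y\|^2\le\phi_i(x,u)+A\|u-y\|^2\qquad\text{for all }u.$$

## 3 TRAM Algorithm

TRAM (tree-anchored alternating minimization) runs in epochs of length $m=2^M$. For $1\le t\le m$, let $h(t)=2^{\ell(t)}$ be the largest power of two dividing $t$. Call $\ell(t)$ the *level* of $t$, and put $p(t)=t-h(t)$. For $0\le\ell\le M$, define

$$\theta_\ell=\max\{2^{-\ell},2^{-(M-\ell)/2}\},\quad A_\ell=2L\sum_{l=\ell}^M\theta_l,\quad a_\ell=A_\ell-L\theta_\ell,\quad b_\ell=\left\lceil\frac{12\cdot4^\ell}{\theta_\ell}\right\rceil.$$

With $A_{M+1}=0$, these numbers satisfy

$$\sum_\ell\theta_\ell\le5.5,\qquad A_\ell\le11L,\qquad A_\ell-a_\ell=a_\ell-A_{\ell+1}=L\theta_\ell.\tag{2}$$

Within an epoch, the local variables are defined for **every** $i$ by the rule

$$y_t^i\ \text{ is an }\ \Big(\frac{a_{\ell(t)}}{h(t)},\frac{A_{\ell(t)}}{h(t)}\Big)\text{-step from }y^i_{p(t)}\text{ at }x_t.\tag{3}$$

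They are computed only when needed. To obtain $y_t^i$, start from the stored $y_0^i$ and follow the chain $0,\dots,p(p(t)),p(t),t$. This takes one step for each nonzero binary digit of $t$.

**Algorithm 1** TRAM

**Require:** $(x_0,Y_0)=Z^0$, $m=2^M$, a multiple $N\ge2$ of $m$, and $\eta=\frac1{4L}$.

Repeat the following for $N/m$ epochs.

1. Set $v_0=\nabla_xf(x_0,Y_0)$.
2. For $t=1,\dots,m$:
   - Set $x_t\in\operatorname{prox}_{\eta g}(x_{t-1}-\eta v_{t-1})$.
   - If $t<m$, draw a batch $I_t$ of $b_{\ell(t)}$ indices, compute their local variables by (3), and set
$$v_t=v_{p(t)}+\frac1{b_{\ell(t)}}\sum_{i\in I_t}\Big(\nabla_xf_i(x_t,y_t^i)-\nabla_xf_i(x_{p(t)},y^i_{p(t)})\Big).$$
3. Compute $y_m^i$ for all $i$, and replace $(x_0,Y_0)$ by $(x_m,Y_m)$.

**Return** $\hat Z=Z^k$ for $k$ uniform in $\{1,\dots,N-1\}$. Here $Z^0,\dots,Z^N$ are the points $Z_t=(x_t,Y_t)$, numbered consecutively across epochs.

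The index $k$ can be drawn in advance and the run stopped there.

**Assumption 2.** (*Independence*) Batches are drawn uniformly with replacement, independently of the past. The oracles are deterministic, so a repeated call has the same answer.

Two features of (3) drive the analysis.

1. One step with an anchor of weight about $L/h$ replaces $h$ steps with anchors of weight about $L$. The underlying inequality is the classical semigroup property of Moreau envelopes.
2. The weights decrease strictly with the level. Each long step discards the short steps before it, but the gaps in (2) ensure that part of their decrease is kept. That part pays for the variance.

Anchored steps come from proximal alternating minimization [3]. Nested and tree-shaped gradient estimators appear in [8, 13]. The new ingredient is to define the local variables themselves on the tree.

## 4 Convergence Results

**Theorem 1.** (*Convergence of TRAM*) Let Assumptions 1 and 2 hold, and put $C_0=72\cdot48^2$.

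- **Objective Decrease.** For every multiple $N$ of $m$,
$$\mathbb EF(Z^N)\le F(Z^0)-\frac1{C_0L}\sum_{k=1}^{N-1}\mathbb E\|\mathcal G_\gamma(Z^k)\|^2.$$

- **Stationarity of Limit Points.** If the algorithm runs indefinitely, then almost surely every limit point $Z^*$ admits the choice $\bar Z=Z^*$ in Definition 1.

- **Convergence Rate.** Let $T=L\Delta/\epsilon\ge1$. In Settings 1 and 2, take $m$ to be the largest power of two not exceeding $\min\{\sqrt n,T\}$. In Setting 3, take $m=1$. Let $N$ be the least multiple of $m$ with $N\ge1+C_0T$. Then $\hat Z$ is $\epsilon$-accurate, and the complexities in Settings 1, 2 and 3 are respectively
$$\mathcal O(n+\sqrt n\,T),\qquad\mathcal O(n\sqrt T+n^{3/4}T),\qquad\mathcal O(nT).$$
In Setting 1, recovering one $\hat y^i$ takes at most $\frac12\log_2n$ further calls. The other two bounds include the computation of all of $\hat Y$.

Theorem 1 also applies to sums of non-smooth losses that have no local variables to begin with. Below, $\partial$ is the limiting subdifferential.

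**Corollary 1.** (*Non-smooth Non-convex Losses*) Let $\Phi=g+\frac1n\sum_ig_i$, where $g$ is proper and lower semi-continuous and each $g_i$ is $G$-Lipschitz. Suppose that $\Phi(x_0)-\inf\Phi\le\Delta_0$, $r>0$ and $\epsilon\le G^2$. Using

$$\mathcal O\Big(n\log(2n)+\sqrt n\,\frac{G\Delta_0/r+G^2}{\epsilon}\Big)$$

global proximal maps, one can find $\bar x$, $\bar y^i$, $u_0\in\partial g(\bar x)$ and $u_i\in\partial g_i(\bar y^i)$ such that

$$\mathbb E\Big\|u_0+\frac1n\sum_{i=1}^nu_i\Big\|^2\le3\epsilon,\qquad\mathbb E\,\frac1n\sum_{i=1}^n\|\bar x-\bar y^i\|^2\le9r^2.$$

### 4.1 Outline of Proofs

Fix an epoch and condition on its starting point. Define

$$e_t=v_t-\nabla_xf(Z_t),\qquad Q=\sum_{t=1}^m\frac{\theta_{\ell(t)}}{h(t)}\|Z_t-Z_{p(t)}\|^2=Q_x+Q_Y,$$

where $Q_x$ and $Q_Y$ collect the two parts of the norm. We show that the objective decreases by a multiple of $Q$, and that $Q$ bounds both the variance and the local residuals.

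**Lemma 1.** (*Local Decrease*) For every sequence $x_1,\dots,x_m$ in $\operatorname{dom}g$,
$$\sum_{t=1}^m\big(F(x_t,Y_{t-1})-F(x_t,Y_t)\big)\ge LQ_Y.$$

Individual terms of this sum may be negative.

**Lemma 2.** (*Shared Decrease*) For $0\le t<m$,
$$F(x_{t+1},Y_t)\le F(Z_t)-L\|x_t-\bar x_t\|^2-L\|x_{t+1}-x_t\|^2+\frac1L\|e_t\|^2.$$

**Lemma 3.** (*Variance Bound*)
$$\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2\le m\,\mathbb E\|e_0\|^2+\frac{L^2}{12}\mathbb EQ.$$

**Lemma 4.** (*Local Residual*) $\ \sum_{t=1}^m\|Y_t-\bar Y_t\|^2\le6Q_Y$.

**Lemma 5.** (*Cost of a Step*) A step (3) of level $\ell$ costs one call in Setting 1, and $\mathcal O(\sqrt m\,2^{-(M-\ell)/4})$ calls in Setting 2. If $m=1$, it costs two calls in Setting 3.

### 4.2 Proof of Theorem 1

**Decrease.** The intervals $(p(t),t]$ of a fixed level are disjoint. The Cauchy–Schwarz inequality and (2) therefore give $Q_x\le6\sum_{t<m}\|x_{t+1}-x_t\|^2$. Summing Lemma 2 and applying Lemma 1, we get

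$$F(Z_m)\le F(Z_0)-L\sum_{t=0}^{m-1}\|x_t-\bar x_t\|^2-\frac L6Q+\frac1L\sum_{t=0}^{m-1}\|e_t\|^2.$$

Lemmas 3 and 4 now yield

$$\mathbb EF(Z_m)\le F(Z_0)-\frac L{72}\mathbb E\Big[\sum_{t=0}^{m-1}\|x_t-\bar x_t\|^2+\sum_{t=1}^m\|Y_t-\bar Y_t\|^2\Big]+\frac mL\mathbb E\|e_0\|^2.\tag{4}$$

In Algorithm 1 we have $e_0=0$. Summing (4) over the epochs proves the first claim. It also gives $\mathbb E\|\mathcal G_\gamma(\hat Z)\|^2\le C_0L\Delta/(N-1)\le\epsilon$.

**Limit points.** Letting $N\to\infty$ shows that $\sum_k\|Z^k-\bar Z^k\|^2<\infty$ almost surely. Hence $\bar Z^k\to Z^*$ along any subsequence on which $Z^k\to Z^*$. Pass to the limit in the inequalities that define $\bar Z^k$. Continuity and lower semi-continuity give, for all $u$ in the respective spaces,

$$g(x^*)\le g(u)+\langle\nabla_xf(Z^*),u-x^*\rangle+\frac{\|u-x^*\|^2}{2\gamma},\qquad \phi_i(x^*,y^{*i})\le\phi_i(x^*,u)+\frac{\|u-y^{*i}\|^2}{2\gamma}.$$

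This is the second claim.

**Complexity.** Write $s=M-\ell\ge1$. There are $2^{s-1}$ times $t<m$ of level $\ell$, and $b_\ell\le13\cdot4^\ell2^{s/2}$. Thus level $\ell$ draws at most $7m^22^{-s/2}$ indices per epoch. Each needs two gradients and a chain of at most $s$ steps.

In Setting 1, the sum $\sum_s(s+2)2^{-s/2}$ converges, so an epoch costs $\mathcal O(n+m^2)=\mathcal O(n)$ calls. There are $\mathcal O(T/m)$ epochs, for a total of $\mathcal O(n+\sqrt n\,T)$.

In Setting 2, the steps of a chain have distinct levels, so by Lemma 5 any chain costs $\mathcal O(\sqrt m)$ calls. An epoch then costs $\mathcal O(n\sqrt m)$, as does listing $\hat Y$. The total is $\mathcal O(nT/\sqrt m)=\mathcal O(n\sqrt T+n^{3/4}T)$.

In Setting 3 there are $\mathcal O(T)$ epochs of cost $\mathcal O(n)$. ∎

### 4.3 Proof of Lemmas 1–5

#### 4.3.1 Proof of Lemma 1

Fix $i$, omit it from the notation, and put $\alpha_t=\|y_t-y_{p(t)}\|^2/h(t)$. Taking $u=y_{t-1}$ in (3) gives

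$$\phi(x_t,y_{t-1})-\phi(x_t,y_t)\ge a_{\ell(t)}\alpha_t-A_{\ell(t)}\frac{\|y_{t-1}-y_{p(t)}\|^2}{h(t)}.\tag{5}$$

Let $C(t)=\{t-2^l:0\le l<\ell(t)\}$. The element $c=t-2^l$ has $h(c)=2^l$ and $p(c)=t-2^{l+1}$. Consequently

$$y_{t-1}-y_{p(t)}=\sum_{c\in C(t)}(y_c-y_{p(c)}),\qquad\sum_{c\in C(t)}h(c)=h(t)-1.$$

By Cauchy–Schwarz, the last fraction in (5) is at most $\sum_{c\in C(t)}\alpha_c$.

Now sum (5) over $t$. An index $c$ can belong to $C(t)$ only for $t=c+h(c)$, and then $\ell(t)\ge\ell(c)+1$. The total coefficient of $\alpha_c$ is therefore at least $a_{\ell(c)}-A_{\ell(c)+1}=L\theta_{\ell(c)}$. Averaging over $i$ completes the proof. ∎

#### 4.3.2 Proof of Lemma 2

As in [2], stationarity is measured with a shorter step than the algorithm takes. Put $s=x_{t+1}-x_t$ and $\bar s=\bar x_t-x_t$. Optimality of $\bar x_t$ gives

$$g(\bar x_t)-g(x_t)+\langle\nabla_xf(Z_t),\bar s\rangle\le-24L\|\bar s\|^2.$$

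Comparing $x_{t+1}$ with $\bar x_t$ in the problem that defines $x_{t+1}$, we obtain

$$g(x_{t+1})-g(x_t)+\langle v_t,s\rangle+2L\|s\|^2\le-22L\|\bar s\|^2+\langle e_t,\bar s\rangle.$$

The descent lemma in $x$ then implies

$$F(x_{t+1},Y_t)-F(Z_t)\le-22L\|\bar s\|^2-\tfrac32L\|s\|^2+\langle e_t,\bar s-s\rangle.$$

Finally, $\langle e_t,\bar s-s\rangle\le\frac1L\|e_t\|^2+\frac L2\|\bar s\|^2+\frac L2\|s\|^2$. ∎

#### 4.3.3 Proof of Lemma 3

All of $Z_t$, including the entries that are never computed, is determined before $I_t$ is drawn. Thus $\xi_t=e_t-e_{p(t)}$ has conditional mean zero, and

$$\mathbb E\|e_t\|^2=\mathbb E\|e_{p(t)}\|^2+\mathbb E\|\xi_t\|^2,\qquad\mathbb E\|\xi_t\|^2\le\frac{L^2}{b_{\ell(t)}}\mathbb E\|Z_t-Z_{p(t)}\|^2.$$

An index $c\ge1$ occurs in the chain of $t$ exactly when $c\le t<c+h(c)$. Hence

$$\sum_{t=0}^{m-1}\mathbb E\|e_t\|^2=m\,\mathbb E\|e_0\|^2+\sum_{c=1}^{m-1}h(c)\,\mathbb E\|\xi_c\|^2.$$

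It remains to use $h(c)/b_{\ell(c)}\le\theta_{\ell(c)}/(12h(c))$. ∎

#### 4.3.4 Proof of Lemma 4

Fix $i$ and $t$. Write $\ell=\ell(t)$, $h=h(t)$, $d=\|y_t-\bar y_t\|$ and $D=\|y_t-y_{p(t)}\|$. Optimality of $\bar y_t$, followed by (3) with $u=\bar y_t$, gives

$$24Ld^2\le\phi(x_t,y_t)-\phi(x_t,\bar y_t)\le\frac{A_\ell}h(d+D)^2-\frac{a_\ell}hD^2\le22Ld^2+\frac{11L}{h^2}D^2+\frac{L\theta_\ell}hD^2.$$

Since $1/h\le\theta_\ell$, we get $d^2\le6\theta_\ell D^2/h$. Sum over $t$ and average over $i$. ∎

#### 4.3.5 Proof of Lemma 5

Put $h=2^\ell$ and $\Psi=\phi_i(x,\cdot)+\frac{a_\ell}h\|\cdot-y\|^2$. In Setting 1, a minimizer of $\Psi$ is a valid step.

In Setting 2, the smooth part of $\Psi$ is convex with $23L$-Lipschitz gradient. Let $y^*$ minimize $\Psi$. After $k$ iterations of FISTA started at $y$, the iterate $y^+$ satisfies [14, Theorem 10.34]

$$\Psi(y^+)-\Psi(y^*)\le\frac{46L\|y-y^*\|^2}{(k+1)^2}.$$

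Take $k=\lceil10\sqrt{h/\theta_\ell}\,\rceil=\mathcal O(\sqrt m\,2^{-(M-\ell)/4})$. By strong convexity, for every $u$,

$$\Psi(y^+)\le\Psi(u)-\frac{a_\ell}h\|u-y^*\|^2+\frac{L\theta_\ell}{2h}\|y-y^*\|^2\le\Psi(u)+\frac{L\theta_\ell}h\|u-y\|^2.$$

The last inequality uses $a_\ell\ge L\theta_\ell$. Since $A_\ell=a_\ell+L\theta_\ell$, this is the required step.

If $m=1$, then $(a_0,A_0)=(L,2L)$. In Setting 3, minimize the model

$$f_i(x,y)+\langle\nabla_yf_i(x,y),u-y\rangle+g_i(u)+\tfrac32L\|u-y\|^2.$$

It lies between $\phi_i(x,u)+L\|u-y\|^2$ and $\phi_i(x,u)+2L\|u-y\|^2$, so its minimizer is a valid step. ∎

### 4.4 Proof of Corollary 1

Take $\lambda=G/r$, $f_i=\frac\lambda2\|x-y\|^2$, $L=2\lambda$ and $y_0^i=x_0$. Since $\phi_i(x,y)\ge g_i(x)-Gr/2$, we may take $\Delta=\Delta_0+Gr/2$. Apply Theorem 1 in Setting 1, list the output $Z$, and compute $\bar Z$. The optimality conditions supply the subgradients

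$$u_0=\frac{x-\bar x}\gamma-\frac\lambda n\sum_i(x-y^i),\qquad u_i=\lambda(x-\bar y^i)+\frac{y^i-\bar y^i}\gamma.$$

It follows that

$$\Big\|u_0+\frac1n\sum_iu_i\Big\|^2\le\big(1+(1+\lambda\gamma)^2\big)\|\mathcal G_\gamma(Z)\|^2\le3\|\mathcal G_\gamma(Z)\|^2.$$

Since $\|u_i\|\le G$, the root mean square of $\|\bar x-\bar y^i\|$ is at most $r+2r\|\mathcal G_\gamma(Z)\|/G$. Take second moments and use $\epsilon\le G^2$. ∎

## 5 Online Variant

In Setting 1, both the stored table $Y_0$ and the dependence on $n$ can be removed under one more assumption.

**Assumption 3.** (*Variance at Local Minimizers*) The oracle also accepts $a=0$ and returns some $y_*^i(x)\in\arg\min\phi_i(x,\cdot)$. For every $x\in\operatorname{dom}g$, the vector $\nabla_xf_i(x,y^i_*(x))$ has variance at most $\sigma^2$ over a uniform $i$.

**Algorithm 2** TRAM Online

Run Algorithm 1 with three changes.

1. In every epoch, define $y_0^i=y_*^i(x_0)$, and compute it only when $i$ is sampled.
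2. Let $v_0$ be the average of $\nabla_xf_i(x_0,y_0^i)$ over $B$ independent indices.
3. At the end of an epoch, only replace $x_0$ by $x_m$.

**Return** $Z_t$ for a uniformly chosen epoch and a uniform $t\in\{0,\dots,m-1\}$. Its local variables are given implicitly by (3).

**Theorem 2.** (*Convergence of TRAM Online*) In Setting 1, let Assumptions 1–3 hold and let $T\ge1$. Take $B=1+\lceil2C_0\sigma^2/\epsilon\rceil$. Let $m$ be the largest power of two not exceeding $\min\{\sqrt B,T\}$, and let $N$ be the least multiple of $m$ with $N\ge2C_0T$. Then the output is $\epsilon$-accurate, and the complexity is

$$\mathcal O\Big(\frac{\sigma^2+L\Delta}\epsilon+\frac{\sigma L\Delta}{\epsilon^{3/2}}\Big).$$

This has the same order as the optimal bound for mean-squared smooth problems without local variables [17].

*Proof.* Define $Y_m$ by (3) for the analysis only. Then (4) holds with $\mathbb E\|e_0\|^2\le\sigma^2/B$. Replacing $Y_m$ by the exact minimizers cannot increase $F$, and those minimizers have local residual zero. Summing over epochs gives

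$$\mathbb E\|\mathcal G_\gamma(\hat Z)\|^2\le C_0\Big(\frac{L\Delta}N+\frac{\sigma^2}B\Big)\le\epsilon.$$

Each chain needs one more call than before, so an epoch costs $\mathcal O(B+m^2)$. The total is $\mathcal O(B+\sqrt B\,T)$. ∎

## 6 Lower Bounds

Setting 1 contains ordinary finite sums of $L$-smooth functions. Peng, Tang and Jia [10, Theorem 3.1] prove that reaching $\|\nabla F\|^2\le\epsilon$ on these, with a sufficiently small fixed failure probability, takes $\Omega(n+\sqrt n\,T)$ calls once $n$ and $T$ exceed absolute constants. By Markov's inequality, the same order is necessary for $\epsilon$-accuracy. We now treat the other two settings.

**Theorem 3.** (*First-order Lower Bounds*) There are absolute constants $c,C>0$ with the following property. Let $n\ge1$ and $T=L\Delta/\epsilon\ge C$. Consider any randomized first-order algorithm that returns a point $(x,Y)$.

- If it makes at most $c(n\sqrt T+n^{3/4}T)$ calls, it fails to be $\epsilon$-accurate on some instance of Setting 2.
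- If it makes at most $cnT$ calls, it fails to be $\epsilon$-accurate on some instance of Setting 3.

The instances have sufficiently high dimension, $g=g_i=0$, and $L$-Lipschitz full gradients $\nabla f_i$. The queries are unrestricted.

We use chains, flat regions and random rotations as in [15, 16]. Gates that open only after many summands have been queried appear in [10]. The new step, which produces $n^{3/4}$, is to place a convex local chain of length about $n^{1/4}$ between consecutive gates.

### 6.1 Proof Outline

Let $x,y^i\in\mathbb R^d$ and $Z^0=0$. In the inner product of Section 2, the gradient is $\nabla F=(\nabla_xf,(\nabla_yf_i)_i)$. Since $\nabla_yf_i(x,\bar y^i)=(y^i-\bar y^i)/\gamma$, we have

$$\|\nabla F(Z)\|^2\le(1+L\gamma)^2\|\mathcal G_\gamma(Z)\|^2\le2\|\mathcal G_\gamma(Z)\|^2.\tag{6}$$

Each instance is built from an orthonormal frame consisting of $e_0$ and vectors $e_{kij}$, with $k\le K$, $i\le n$ and $j\le J$. The vectors with first index $k$ form *block* $k$. Constants not called absolute may depend on $n,K,J$, but never on $d$ or on the frame.

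A *state* is a tuple $(k;c_1,\dots,c_n)$ with $1\le k\le K$, $0\le c_i\le J$ and $\sum_ic_i\le nJ/4$. It *exposes* $e_0$, all blocks before $k$, and the vectors $e_{kij}$ with $j\le c_i$. Given a constant $\tau'>0$, a vector is *blind* if its inner product with every unexposed vector has absolute value below $\tau'$.

We require the following properties, with absolute constants $L_0,\epsilon_1>0$.

- **(H1)** Each $\nabla f_i$ is $L_0$-Lipschitz, and $F(0)-\inf F\le D$. There are constants $c',C'>0$ such that $|f_i(0)|+\|\nabla f_i(0)\|\le C'$ and $\langle\nabla F(Z),Z\rangle\ge c'\|Z\|^2-C'$.
- **(H2)** For each state and each $i$, there is a function that agrees with $f_i$ near every pair of blind vectors. It is determined by the exposed vectors and, if $c_i<J$, by $e_{k,i,c_i+1}$.
- **(H3)** If $x,y^1,\dots,y^n$ are all blind in some state, then $\|\nabla F(Z)\|>\epsilon_1$.

**Lemma 6.** (*Hiding*) There is $c_1>0$, depending only on $L_0$ and $\epsilon_1$, with the following property. If a family satisfies (H1)–(H3) with $D\le c_1T$, then no algorithm with at most $KnJ/4$ calls is $\epsilon$-accurate on all instances of Setting 3. If the $f_i$ are convex in $y$, the same holds for Setting 2.

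**Lemma 7.** (*Coupled Convex Chains*) For $J=\lfloor n^{1/4}\rfloor$ and every $K\ge1$, some family that is convex in $y$ satisfies (H1)–(H3) with $D=15KJ^2$.

**Lemma 8.** (*Independent Chains*) For $K=1$ and every $J\ge1$, some family that is convex in $y$ satisfies (H1)–(H3) with $D=2J^2$. Some non-convex family does so with $D=4J$.

*Proof of Theorem 3.* Lemmas 6 and 8 give $\Omega(n\sqrt T)$ in Setting 2 and $\Omega(nT)$ in Setting 3.

If $T\ge15\sqrt n/c_1$, use Lemma 7 with $K=\lfloor c_1T/(15J^2)\rfloor\ge1$. This gives $\Omega(nT/J)=\Omega(n^{3/4}T)$ in Setting 2. For smaller $T$, we have $n^{3/4}T=\mathcal O(n\sqrt T)$. ∎

### 6.2 Proof of Lemma 6

**Large queries.** We first make distant queries uninformative while preserving convexity. Write $\zeta=(x,y)$, with the ordinary Euclidean norm. Choose a constant $\Lambda$ large enough that

$$|f_i(\zeta)|\le L_0\max\{\|\zeta\|,\Lambda\}^2,\qquad\|\nabla f_i(\zeta)\|\le2L_0\max\{\|\zeta\|,\Lambda\}.$$

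Let $S(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ on $[-1,1]$, and $t$ for $t\ge1$. Define

$$V(\zeta)=2L_0\|\zeta\|^2-4L_0\Lambda^2,\qquad\tilde f_i=f_i+L_0\Lambda^2\,S\Big(\frac{V-f_i}{L_0\Lambda^2}\Big).$$

Then $\tilde f_i=f_i$ for $\|\zeta\|\le\Lambda$, and $\tilde f_i=V$ for $\|\zeta\|\ge3\Lambda$. Also $\tilde f_i\ge f_i$, so the gap of the new objective $\tilde F$ is at most $D$.

The function $\tilde f_i$ is a convex, coordinatewise nondecreasing function of $(f_i,V)$. It is therefore convex in $y$ whenever $f_i$ is. Between the two radii we have $\|\nabla V-\nabla f_i\|\le18L_0\Lambda$, so $\nabla\tilde f_i$ is $166L_0$-Lipschitz.

For $\|\zeta\|\ge\Lambda$ we have $\langle\nabla V-\nabla f_i,\zeta\rangle\ge0$. Hence $\langle\nabla\tilde F(Z),Z\rangle\ge c'\|Z\|^2-C'$, with constants independent of $\Lambda$. Enlarge $\Lambda$ so that $\|\nabla\tilde F(Z)\|\le\epsilon_1$ forces $\|(x,y^i)\|<\Lambda$ for every $i$. At such points $\nabla\tilde F=\nabla F$.

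**Random frame.** Draw the frame uniformly, and simulate the oracle from the state $(1;0,\dots,0)$. A query to summand $i$ is handled as follows.

1. If its norm exceeds $3\Lambda$, answer with $V$. Otherwise, answer with the modification above applied to the function in (H2).
2. If $c_i<J$, increase $c_i$ by one.
3. If now $\sum_ic_i>nJ/4$, move to the state $(k+1;0,\dots,0)$.

Each block takes more than $nJ/4$ queries. So after at most $KnJ/4$ queries, the simulation is still in a valid state.

Condition on the algorithm's random seed and on the exposed vectors. The unexposed vectors then form a uniform frame in the orthogonal complement of the exposed ones. By Chebyshev's inequality, a given vector of norm at most $3\Lambda$ fails to be blind with probability at most

$$\frac{9\Lambda^2KnJ}{\tau'^2(d-KnJ-1)}.$$

Take $d$ large and apply a union bound. With probability at least $1/2$, every query or output vector of norm at most $3\Lambda$ is blind when it is produced.

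On this event, (H2) shows that the simulation agrees with the true oracle. Then (H3) and the choice of $\Lambda$ give $\|\nabla\tilde F(\hat Z)\|>\epsilon_1$. By averaging, this inequality holds with probability at least $1/2$ for some fixed frame.

**Scaling.** Put $L_1=166L_0$ and $s=2L_1\sqrt\epsilon/(L\epsilon_1)$. Use the summands $(Ls^2/L_1)\tilde f_i(\cdot/s)$, whose gradients are $L$-Lipschitz. The gradient threshold becomes $2\sqrt\epsilon$, so (6) gives $\mathbb E\|\mathcal G_\gamma(\hat Z)\|^2>\epsilon$. The gap is at most $4L_1\epsilon D/(L\epsilon_1^2)$. This is at most $\Delta$ if we take $c_1=\epsilon_1^2/(4L_1)$. ∎

### 6.3 Proof of Lemma 7

#### 6.3.1 Construction

Write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and let $\operatorname{avg}$ denote a uniform average. Fix two $C^2$ functions.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and has $\chi'\le8$.
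- $\psi$ is odd, equals $t$ on $[-1,1]$, and equals $1+\tanh(t-1)$ for $t\ge1$. Thus $|\psi|\le2$, $0\le\psi'\le1$ and $|\psi''|\le1$.

For a small $\tau\in(0,\frac18]$, put $\tau'=\tau/(2\sqrt J)$ and

$$\omega(t)=\tfrac12\big((|t|-\tau)^+\big)^2,\qquad U(t)=2\big((-t-\tau)^+\big)^2+2\big((t-1)^+\big)^2.$$

Define coordinates and gates by

$$z_{kij}=\sqrt J\langle x,e_{kij}\rangle,\qquad w_{kij}=J^{-3/2}\langle y^i,e_{kij}\rangle,$$
$$s_0=\frac{\langle x,e_0\rangle}{\sqrt n},\qquad s_k=\operatorname{avg}_{i,j}\chi(z_{kij}),\qquad q_k=\chi(s_{k-1}).$$

The summands are

$$\begin{aligned}f_i(x,y^i)={}&\tfrac12\|x-y^i\|^2-\sum_{k,j}\Big(\frac{\omega(z_{kij})}J+J^3\omega(w_{kij})\Big)\\&+J^3\sum_k\Big(\omega(w_{ki1})-q_k\psi(w_{ki1})+\frac{q_k^2}2+\sum_{j=2}^J\omega(w_{kij}-w_{ki,j-1})\Big)\\&+\frac Jn\sum_{k,i',j}U(z_{ki'j})+\frac{J^2}{16n}\|x\|^2-J^2s_0.\end{aligned}\tag{7}$$

An open gate $q_k=1$ raises the chains $w_{ki\cdot}$. These chains push up the coordinates $z_{kij}$, which in turn open the next gate.

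**Convexity.** The first line of (7) is convex in $y^i$ because $\omega''\le1$. The second is convex because $0\le q_k\le1$ and $\psi''\le\omega''$ almost everywhere.

**Smoothness.** Each gate satisfies $\|\nabla q_k\|=\mathcal O(n^{-1/2})$ and $\|\nabla^2q_k\|=\mathcal O(1/n)$. The term $J^3(q_k^2/2-q_k\psi(w_{ki1}))$ therefore has $xx$, $xy$ and $yy$ Hessian blocks of sizes $\mathcal O(J^3/n)$, $\mathcal O(J^{3/2}/\sqrt n)$ and $\mathcal O(1)$. All three are bounded since $J^4\le n$, and different $k$ act on orthogonal subspaces.

The other terms have diagonal or tridiagonal Hessians with bounded entries, almost everywhere. Thus $L_0$ is absolute.

**Property (H2).** Near a pair of blind vectors in a state of block $k$, we have $s_k\le\frac14$ and $s_{k'}=0$ for $k'>k$. So all gates after $q_k$ vanish there. So does every $\omega$-term or $U$-term that involves only unexposed vectors. The only unexposed vector in the remaining terms is $e_{k,i,c_i+1}$.

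#### 6.3.2 The gap and property (H1)

Let $F^0$ be the objective with $\tau=0$. Then $F(0)=F^0(0)=0$, and $\sup_Z\|\nabla F(Z)-\nabla F^0(Z)\|$ is at most a constant times $\tau$.

Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{e_{kij}\}_{k,j}$. Expanding (7) gives

$$F^0=\operatorname{avg}_i\tfrac12\|(I-P_i)(x-y^i)\|^2+\frac{J^2}{16n}\|x\|^2-J^2s_0+J^2\sum_k\operatorname{avg}_iH_{ki},\tag{8}$$

where, omitting the indices $k$ and $i$,

$$H=\frac J2\Big(w_1^2-2q\psi(w_1)+q^2+\sum_{j\ge2}(w_j-w_{j-1})^2\Big)+\operatorname{avg}_j\big(U(z_j)-z_jw_j\big).$$

Put $E=J\big((|w_1|-q)^2+\sum_{j\ge2}(w_j-w_{j-1})^2\big)$. Since $|\psi(t)|\le|t|$, the first term of $H$ is at least $E/2$. Cauchy–Schwarz gives $|w_j|\le1+\sqrt E$, so $z_jw_j\le|z_j|+z_j^2+E/4$. Also $U(z)-|z|-z^2\ge-5$ for all $z$. Therefore

$$H\ge E/4-5\ge\tfrac18\operatorname{avg}_jw_j^2-6.$$

Together with $\frac{J^2}{32n}\|x\|^2-J^2s_0\ge-8J^2$, this gives $F^0\ge c''\|Z\|^2-14KJ^2$ for some constant $c''>0$. For sufficiently small $\tau$,

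$$F(Z)\ge\tfrac12c''\|Z\|^2-15KJ^2.$$

Finally, $F$ is the sum of a $C^1$ function that is positively homogeneous of degree two and a function with bounded gradient. Euler's identity gives $\langle\nabla F(Z),Z\rangle\ge2F(Z)-C''(1+\|Z\|)$ for a constant $C''$. This proves (H1).

#### 6.3.3 Property (H3)

Let $\epsilon_0=10^{-4}$. We claim that

$$\|\nabla F^0(Z)\|\le\epsilon_0\quad\Longrightarrow\quad s_K\ge\tfrac12.\tag{9}$$

Take $\tau$ small enough that $\|\nabla F-\nabla F^0\|\le\epsilon_0/2$ everywhere. A blind $x$ has $s_K\le\frac14$, so (9) implies (H3) with $\epsilon_1=\epsilon_0/2$. For the rest of the proof, set $\tau=0$ and assume $\|\nabla F^0(Z)\|\le\epsilon_0$.

**Step 1: the residuals.** For each $(k,i)$, put $w_0=q_k\psi'(w_1)\ge0$ and $w_{J+1}=w_J$. Then $\langle\nabla_yf_i,e_{kij}\rangle=\rho_{kij}/\sqrt J$, where

$$\rho_j=J^2\big((w_j-w_{j-1})-(w_{j+1}-w_j)\big)-z_j.\tag{10}$$

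The $x$-gradient of the first term of (8) equals $-\operatorname{avg}_i(I-P_i)\nabla_yf_i$, so its norm is at most $\epsilon_0$. The remaining terms of (8) therefore have an $x$-gradient of norm at most $2\epsilon_0$. Its coordinates along $e_{kij}$ and $e_0$ are $J^{3/2}\pi_{kij}/n$ and $J^2\pi_0/\sqrt n$, where

$$\pi_{kij}=\frac{z_{kij}}8+U'(z_{kij})-w_{kij}+\chi'(z_{kij})\chi'(s_k)u_{k+1},\qquad\pi_0=\frac{s_0}8-1+\chi'(s_0)u_1.$$

Here $u_k=\operatorname{avg}_iJ\big(q_k-\psi(w_{ki1})\big)$ for $k\le K$, and $u_{K+1}=0$. Since $J^4\ge n/16$, for every $k$ we obtain

$$\operatorname{avg}_{i,j}|\rho_{kij}|\le\epsilon_0,\qquad\operatorname{avg}_{i,j}|\pi_{kij}|\le8\epsilon_0,\qquad|\pi_0|\le8\epsilon_0.\tag{11}$$

**Step 2: the chains are almost nondecreasing.** Let $\beta=\beta_{ki}=\operatorname{avg}_j(z_j^-+|\rho_j|)$. Summing (10) from $j$ to $J$ gives

$$w_j-w_{j-1}\ge-\beta/J\qquad(1\le j\le J).\tag{12}$$

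In particular, $w_j\ge-\beta$. If $z_j<0$, then $\chi'(z_j)=0$ and $U'(z_j)=4z_j$, so $4z_j^-\le\beta+|\pi_j|$. This inequality is trivial if $z_j\ge0$.

Averaging over $j$ gives $3\beta\le\operatorname{avg}_j(|\pi_j|+4|\rho_j|)$. By (11),

$$\operatorname{avg}_i\beta_{ki}\le4\epsilon_0.\tag{13}$$

**Step 3: each chain follows its gate.** Both $q_k-w_1$ and $q_k-\psi(w_1)$ are at most $2\beta/J$, as the following cases show.

- If $w_1>1$, both are negative.
- If $|w_1|\le1$, then $w_0=q_k$ and $\psi(w_1)=w_1$, so (12) applies.
- If $w_1<-1$, then (12) gives $|w_1|\le\beta/J$, and both quantities are at most $2|w_1|$.

Combining this with (12) and (13), we get

$$w_{kij}\ge q_k-3\beta_{ki},\qquad u_k\le8\epsilon_0.\tag{14}$$

**Step 4: every gate is open.** If $s_0\le\frac12$, then $\pi_0\le\frac1{16}-1+64\epsilon_0$, contradicting (11). Hence $q_1=1$.

Suppose that $q_k=1$. For each pair $(i,j)$ with $z_{kij}\le\frac12$, (14) gives

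$$\pi_{kij}\le\tfrac1{16}-1+3\beta_{ki}+512\epsilon_0,\qquad\text{and so}\qquad|\pi_{kij}|+3\beta_{ki}\ge\tfrac34.$$

By (11) and (13), the average of $|\pi_{kij}|+3\beta_{ki}$ over all pairs is at most $20\epsilon_0$. Thus fewer than half of the pairs have $z_{kij}\le\frac12$. It follows that $s_k\ge\frac12$, which opens the next gate. Induction on $k$ proves (9). ∎

### 6.4 Proof of Lemma 8

These are direct sums of chains of the types used in [15]. Take $K=1$ and keep the notation of Section 6.3. In every state, at least $3n/4$ summands have their last vector $e_{1iJ}$ unexposed.

**Convex family.** Let

$$f_i=\tfrac12\|x\|^2+\frac{\|y^i\|^2}{2J^2}-J^2w_1+J^3\sum_{j\ge2}\omega(w_j-w_{j-1}).$$

This function is strongly convex, has a $5$-Lipschitz gradient, and satisfies (H2). With $E=2J\sum_{j\ge2}\omega(w_j-w_{j-1})$, we have $w_1\le(\operatorname{avg}_jw_j^2)^{1/2}+\sqrt E+J\tau$. Hence $f_i\ge-2J^2$ when $\tau\le1/J$, and (H1) follows.

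For (H3), first set $\tau=0$ and put $\rho_j=\sqrt J\langle\nabla_yf_i,e_{1ij}\rangle$. Summation gives

$$\operatorname{avg}_j\rho_j=\operatorname{avg}_jw_j-1,\qquad J^2(w_j-w_{j-1})=\sum_{l\ge j}(\rho_l-w_l)\quad(j\ge2).$$

Let $W=\max_j|w_j|$ and $R=\operatorname{avg}_j|\rho_j|$. The two identities imply $W\ge1-R$ and $W\le|w_J|+R+W/2$. Thus $|w_J|\le\frac18$ forces $\|\nabla_yf_i\|\ge R\ge\frac14$. This proves (H3) for all sufficiently small $\tau$.

**Non-convex family.** Put $t_j=\langle y^i,e_{1ij}\rangle$, $t_0=1$ and $\tau'=\frac18$. Let

$$f_i=\tfrac12\|x\|^2+\tfrac12\|y^i\|^2-\sum_{j=1}^J\chi(t_{j-1})\big(2+\psi(t_j)\big).$$

The sum lies in $[0,4J]$, has bounded gradient, and has a tridiagonal Hessian with bounded entries. This gives (H1). Property (H2) holds because $\chi$ vanishes near zero.

If $t_J<\frac12$, let $j$ be the first index with $t_j<\frac12$. Then $\partial f_i/\partial t_j\le t_j-\psi'(t_j)\le-\frac12$, which gives (H3). ∎

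## 7 Conclusion

When every sample carries its own variable, the coefficient of $T$ in the complexity is $\sqrt n$ with global local solves, $n^{3/4}$ with first-order access to convex local problems, and $n$ with first-order access to non-convex ones. In particular, optimal variance reduction does not require the local minimizers to depend continuously on the shared variable.

Two questions remain. Our method needs the local regularizers to be separable across samples, so it does not cover a joint constraint such as the trimming budget of [2]. We also do not prove that Corollary 1 is optimal for its weaker notion of stationarity.
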